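# Consistency and Integer Tempering in Moment-Matched Score Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Score smoothing turns a Gaussian mixture centered at the training points into a training-free generative model, and moment matching repairs its mean and covariance. In practice, the component width $\delta$ and the smoothing bandwidth $\sigma$ are tied to the nearest-neighbor distance, so both shrink as the sample size $N$ grows. We ask what the target learns in this limit. In fixed dimension $d$, we prove that it is consistent over a natural class of densities if and only if it is asymptotically equal, in total variation, to the unsmoothed mixture. We give the exact condition on the bandwidths. The nearest-neighbor rule violates it for all choices of its constants, and we identify the resulting limit. Below the nearest-neighbor scale, memorization ends at $\sigma^2\sim\pi\delta^2\log(1/(N\sigma^d))$ in every dimension. Past this threshold, we find a sequence of phases in which the data density $p$ is replaced by a quadratic tilt of $p^k$. The integer $k$ is selected by optimal quantization of a Gaussian, and each sample is built from exactly $k$ training points.

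## 1 Introduction

The exact empirical score makes a diffusion model reproduce its training set. Smoothing that score produces barycenters of training points [4], interpolates between them [5], and adapts to data manifolds [3]. Yao and Paulin [1] combine smoothing with moment constraints in the MM-SOLD sampler, whose large-particle equilibrium is a quadratic exponential tilt of the smoothed density. Such tilts of kernel estimators go back to Efron and Tibshirani [8].

The closest statistical result is in [1]. It bounds the error of the target by a population bias plus a finite-data term, for fixed bandwidths and samples above a bandwidth-dependent size. The experiments in [1] instead take both bandwidths proportional to the mean nearest-neighbor distance. So does the subsequent work [2], whose guarantees concern sampling from the target of a fixed training set. Farghly et al. [3] compare the smoothed density with a manifold-adapted version of itself. Biroli and Mézard [6] show that a high-dimensional log-kernel estimate can differ from the log-density, and Merger and Goldt [7] relate memorization to local coverage. To our knowledge, the large-sample limit of the target under the bandwidth rule actually used has not been considered.

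We determine that limit, and ask more generally which bandwidths recover the data law. Our contributions are: (i) a necessary and sufficient condition for consistency, with or without moment matching; (ii) the limit under nearest-neighbor bandwidths, whose bias is strictly mode-seeking before tilting; (iii) a sharp memorization threshold; and (iv) a sequence of integer-tempered phases beyond it. The local Poisson approximations and rare-cluster counts we use follow standard methods of geometric probability [9, 10].

Section 2 fixes the setting and Section 3 states the results. The appendix contains all proofs.

## 2 Score smoothing with shrinking bandwidths

### 2.1 Concepts and formulations

Fix $d\ge1$. Let $\mathcal P$ be the class of bounded, compactly supported, almost everywhere continuous densities on $\mathbb R^d$. Draw $x_1,\dots,x_N$ independently from $p\in\mathcal P$. With $\varepsilon\sim\mathcal N(0,I_d)$, define
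$$
\hat p^\delta=\frac1N\sum_i\mathcal N(x_i,\delta^2I_d),\qquad V(z)=-\mathbb E_\varepsilon\log\hat p^\delta(z+\sigma\varepsilon),\qquad q_N\propto e^{-V}.
$$
The moment-matched target $\rho_N$ is the density of the form $q_Ne^{\text{quadratic}}$ with the mean and covariance of $\hat p^\delta$. By [1, Proposition 1 and the moment realization lemma], it exists, and its tilt is the unique minimizer of the associated convex dual.

If a density $q$ has the same null sets as $p$, let $\mathcal T_p(q)$ be the density of the form $qe^{\text{quadratic}}$ with the mean and covariance of $p$. Lemma 1 shows that it is well defined. We write $\Rightarrow$ for weak convergence in probability as $N\to\infty$, and call $\rho_N$ *consistent* if $\rho_N\Rightarrow p$.

### 2.2 Bandwidth scales

Unless stated otherwise, $\delta>0$ and $\sigma\ge0$ are deterministic sequences satisfying
$$
\delta\to0,\qquad \sigma^2\log N\to0,\qquad N^2\delta^d\to\infty. \tag{A}
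$$
The last condition only asks that $\delta$ be large compared with the smallest gap in the training set. The relevant scales are
$$
s=\frac\sigma\delta,\qquad a=N\delta^d,\qquad \nu=N\sigma^d,\qquad b=a\,(1+s)^{d-1}e^{s^2/\pi}.
$$
Up to constants, $a$ and $\nu$ count the training points in a ball of radius $\delta$ and $\sigma$. For sparse data and large $s$, the quantity $b$ compares the target mass between pairs of training points with the mass at single points.

## 3 Target in the large-sample limit

### 3.1 A criterion for consistency

**Proposition 1 (Consistency criterion).** *Under (A), the following are equivalent:*

- *(a) $\rho_N\Rightarrow p$ for every $p\in\mathcal P$;*
- *(b) $\mathrm{TV}(\rho_N,\hat p^\delta)\to0$ in probability for every $p\in\mathcal P$;*
- *(c) $\min\{s,\,1/a,\,b\}\to0$.*

*The same holds with $q_N$ in place of $\rho_N$. If (c) fails, both targets are inconsistent for every $p\in\mathcal P$ that equals some $h>0$ on one cube and $2h$ on another.*

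Thus smoothing cannot change the mixture by a nonvanishing amount and remain consistent. The three alternatives in (c) say that smoothing is negligible, that the mixture is already a consistent kernel estimator, or that the target memorizes. When $a\to0$, condition (c) reads
$$
s^2-\pi\log\frac1a+\frac{\pi(d-1)}2\log\log\frac1a\longrightarrow-\infty .
$$

### 3.2 Nearest-neighbor bandwidths

Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$, let $\Pi_t$ be a Poisson process of intensity $t$, and put $S_t(y)=\sum_{x\in\Pi_t}\varphi(y-x)$. Define
$$
\Psi_s(t)=\mathbb E_{\Pi_t}\exp\mathbb E_\varepsilon\log S_t(s\varepsilon),\qquad \Psi_\infty(t)=\exp\mathbb E\log S_t(0),
$$
with value $0$ at $t=0$. Write $\mathrm{NN}=N^{-1}\sum_i\min_{j\ne i}\|x_i-x_j\|$, and let $\omega_d$ be the volume of the unit ball.

**Proposition 2 (Limit at the nearest-neighbor scale).** *Assume (A), $a\to a_*\in(0,\infty)$ and $s\to s_*\in(0,\infty]$. Then*
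$$
q_N\Rightarrow q_*\propto\Psi_{s_*}(a_*p),\qquad \rho_N\Rightarrow\mathcal T_p(q_*),
$$
*and $\Psi_{s_*}(t)/t$ is strictly increasing on $(0,\infty)$. For $d\ge2$, the same limits hold for the random bandwidths $\delta=c_1\mathrm{NN}$ and $\sigma=c_2\mathrm{NN}$, where $c_1,c_2>0$, with*
$$
s_*=\frac{c_2}{c_1},\qquad a_*=\frac1{\omega_d}\Big(c_1\,\Gamma(1+1/d)\int p^{1-1/d}\Big)^d .
$$

The ratio $q_*/p$ is therefore a strictly increasing function of $p$. Moment matching removes this bias only if $\log(q_*/p)$ is quadratic on $\{p>0\}$, which forces $p$ to be a monotone function of a quadratic polynomial there. For every other $p$, the bandwidth rules of [1, 2] are inconsistent, however their constants are tuned.

### 3.3 Integer tempering beyond memorization

The $n$-point quantization error of the standard Gaussian [11] is
$$
Q_n=\inf_{v_1,\dots,v_n\in\mathbb R^d}\mathbb E\min_i\|\varepsilon-v_i\|^2 .
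$$

**Proposition 3 (Integer tempering).** *Assume (A), $\nu\to0$ and $s^2/\log(1/\nu)\to2\tau\in(0,\infty)$. Suppose that $n+\tau Q_n$ has a unique minimizer $k\ge1$, and that $N\nu^{k-1+\eta}\to\infty$ for some $\eta>0$. Then*
$$
q_N\Rightarrow\frac{p^k}{\int p^k},\qquad \rho_N\Rightarrow\mathcal T_p\Big(\frac{p^k}{\int p^k}\Big).
$$
*Let $Z$ be drawn from either target. With probability tending to one, exactly $k$ training points lie within distance $s\sigma$ of $Z$. Their displacements $v_i=(x_i-Z)/\sigma$ satisfy $\mathbb E_\varepsilon\min_i\|\varepsilon-v_i\|^2\to Q_k$ in probability.*

*In every dimension, $k=1$ for $\tau<\pi/2$, $k=2$ on an interval immediately above $\pi/2$, and $k\to\infty$ as $\tau\to\infty$.*

The minimizer is unique for all but countably many $\tau$. The condition on $N\nu^{k-1+\eta}$ ensures that clusters of $k$ points are plentiful. It holds for $\nu=N^{-\gamma}$ with $0<\gamma<1/k$, so infinitely many phases occur.

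The mechanism is a competition between rarity and gain. A well-placed cluster of $k$ points raises the unnormalized density by a factor of about $e^{s^2(d-Q_k)/2}$, and it occurs with probability about $(\nu p)^k$. At $\tau=\pi/2$, the limit of $q_N$ jumps from $p$ to $p^2/\int p^2$. Samples move from single training points to midpoints of pairs at distance $(2\sqrt{2/\pi}+o(1))\sigma$.

For $k\ge2$, moment matching restores $p$ exactly when $\log p$ is quadratic on $\{p>0\}$, as for a truncated Gaussian.

## 4 Conclusion and discussion

When the mixture components are no wider than the data spacing, score smoothing changes the target only at the price of an asymptotic bias. Moment matching cancels that bias only for special densities. A consistent alternative to the nearest-neighbor rule is any choice satisfying (A) with $N\delta^d\to\infty$. Proposition 1 does not exclude that smoothing then improves convergence rates.

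For data with a density on an affine subspace, both targets factor into their intrinsic versions and $\mathcal N(0,\delta^2I)$ in the normal directions, as noted in [2, 3]. The results then hold with the intrinsic dimension.

Our statements concern the exact target in fixed dimension. They do not describe finite runs of a sampler or the sample sizes of current image experiments. Curved manifolds remain open. So does the form of the limit in the inconsistent regimes outside Propositions 2 and 3.

## A Symbols and notation

Constants $c,C>0$ are independent of $N$ and may change from line to line. Write $X=\{x_1,\dots,x_N\}$. For a finite set $Y$ and a point $z$, put
$$
u_x=\frac{x-z}\delta,\qquad A_x=s\langle\varepsilon,u_x\rangle-\frac{\|u_x\|^2}2,\qquad F_Y(z)=\exp\mathbb E_\varepsilon\log\sum_{x\in Y}e^{A_x},
$$
with $F_\emptyset=0$. Expanding the Gaussian kernel gives
$$
e^{-V}=(2\pi)^{-d/2}a^{-1}e^{-ds^2/2}F_X. \tag{1}
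$$
The softmax weights are $w_x=e^{A_x}/\sum_{y\in Y}e^{A_y}$, with means $\bar w_x=\mathbb E_\varepsilon w_x$. We use three elementary facts.

- **(F1)** If $Y=Y_1\sqcup Y_2$ and $w$ is the total weight of $Y_1$, then $F_{Y_1}/F_Y=\exp\mathbb E_\varepsilon\log w\le\mathbb E_\varepsilon w$. Hence $F_{Y_1}+F_{Y_2}\le F_Y$.
- **(F2)** At fixed $\delta$, the function $\log F_Y$ is convex and even in $s$, hence nondecreasing for $s\ge0$. At fixed $s/\delta$, it is nondecreasing in $\delta$.
- **(F3)** By (F2) and Jensen's inequality, $e^{-ds^2/2}\hat p^\delta\le e^{-V}\le\hat p^{\sqrt{\delta^2+\sigma^2}}$. In particular, $\int e^{-V}\le1$.

## B Preliminary estimates

### B.1 Moment matching in the limit

**Lemma 1.** *Let $q$ be a density with the same null sets as $p$. Then $\mathcal T_p(q)$ exists and is unique. If $\delta\to0$ in probability and $q_N\Rightarrow q$, then $\rho_N\Rightarrow\mathcal T_p(q)$, and sets of vanishing $q_N$-mass have vanishing $\rho_N$-mass. If also $q=p$, then $\mathrm{TV}(\rho_N,q_N)\to0$ in probability.*

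*Proof.* Put $\mathsf m(z)=(z,zz^\top)$ and
$$
\mathcal D(\vartheta)=\log\int e^{\langle\vartheta,\mathsf m-\mathbb E_p\mathsf m\rangle}q,\qquad \vartheta\in\mathbb R^d\times\mathrm{Sym}_d .
$$
This function is finite and strictly convex. For $\vartheta\ne0$, the exponent is a nonzero polynomial of $p$-mean zero, so it is positive on a set of positive $q$-measure. Thus $\mathcal D$ diverges along every ray and has a unique critical point $\vartheta_*$. This point defines $\mathcal T_p(q)$.

Suppose that $p$ is supported in the ball of radius $R\ge1$. Since $\nabla V(z)=(z-\mathbb E_\varepsilon\sum_xw_xx)/\delta^2$, the radial derivative of $V$ at radius $r$ is at least $(r-R)/\delta^2$. Comparing radius $r\ge R+2$ with the annulus $R\le\|z\|\le R+1$ gives, for every $K$,
$$
\int_{\|z\|\ge R+2}e^{K\|z\|^2}q_N\le\int_{R+2}^\infty r^{d-1}e^{Kr^2-((r-R)^2-1)/(2\delta^2)}dr\to0. \tag{2}
$$
The dual of $\rho_N$ is obtained from $\mathcal D$ by replacing $(q,p)$ with $(q_N,\hat p^\delta)$. By (2), it converges pointwise in probability to $\mathcal D$. For convex functions, this implies locally uniform convergence in probability [12, Convexity Lemma], so the minimizers converge to $\vartheta_*$. Hence $\rho_N/q_N$ converges locally uniformly to the normalized limiting tilt. Together with (2), this proves the claims, since $\vartheta_*=0$ when $q=p$. ∎

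### B.2 Gaussian quantization

Define
$$
H(v_1,\dots,v_n)=\mathbb E\max_i\big(\langle\varepsilon,v_i\rangle-\tfrac12\|v_i\|^2\big)=\tfrac12\big(d-\mathbb E\min_i\|\varepsilon-v_i\|^2\big),
$$
and $g_n=\sup H=(d-Q_n)/2$. If $|Y|=n$, then
$$
e^{s^2H(u/s)}\le F_Y\le n\,e^{s^2H(u/s)}. \tag{3}
$$

**Lemma 2.** *We have $g_1=0$, $g_2=1/\pi$, and $g_n\le(n-1)(1/\pi-c)$ for all $n\ge3$. Write a pair as $m\pm te$, with $\|e\|=1$ and $t\ge0$. Put $y=\langle m,e\rangle$, $m_\perp=m-ye$ and $\psi(y)=\mathbb E|\varepsilon_1-y|$. Then*
$$
H=-\tfrac12\|m\|^2-\tfrac12t^2+t\psi(y)\le\frac1\pi-\tfrac12\|m_\perp\|^2-\tfrac12(t-\psi(y))^2-c\min(y^2,1). \tag{4}
$$

*Proof.* Let $\Phi$ be the standard normal distribution function, and set
$$
\chi(y)=\frac{e^{-y^2}}{1-(2\Phi(y)-1)^2}.
$$
Comparing the planar Gaussian measure of a centered square with that of its circumscribed disc gives $\chi(y)<1$ for $y\ne0$. Also $\chi(y)=1-(1-2/\pi)y^2+O(y^4)$ and $\chi(\pm\infty)=0$. Hence $\chi(y)\le1-c\min(y^2,1)$.

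The equality in (4) follows by expanding the squares. Since $\psi=y(2\Phi-1)+2\Phi'$, Cauchy–Schwarz gives $\psi^2\le y^2+\frac2\pi\chi$, which yields the inequality. Taking $m=0$ and $t=\psi(0)=\sqrt{2/\pi}$ shows that $g_2=1/\pi$.

For general $n$, partition $\mathbb R^d$ according to the maximizing index. Let the cell $B_j$ have Gaussian measure $t_j=\Phi(y_j)$. Half-spaces maximize the first moment, so $\|\int_{B_j}x\varphi(x)dx\|\le\Phi'(y_j)$. Optimizing over $v_j$, this cell contributes at most
$$
\frac{\Phi'(y_j)^2}{2t_j}=\frac{(1-t_j)\chi(y_j)}\pi
$$
to $H$, and an empty cell contributes zero. We have $\sum_j(1-t_j)=n-1$, and at least $n-2$ cells have $t_j\le1/3$. Thus $\pi g_n\le n-1-c(n-2)$, which proves the claim for $n\ge3$. ∎

### B.3 Cluster bounds

Call $x$ *near* $z$ if $\|u_x\|\le s^2$, that is, if $\|x-z\|\le s\sigma$. Let $Y'$ be the set of near points of $Y$, and put $n_Y=|Y'|$ and $T_Y=\sum_{x\in Y\setminus Y'}e^{-\|u_x\|^2/8}$. Viewing $F$ as a function of the displacements, define
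$$
J_n=\int_{\|u_1\|,\dots,\|u_n\|\le s^2}F\,du_1\cdots du_n .
$$

**Lemma 3.** *The following hold as $s\to\infty$, uniformly in $Y$ and $z$.*

- *(i) $F_Y\le(1+o(1))(1+T_Y)F_{Y'}+e^{-ds^2}\sum_{x\in Y}e^{-\|u_x\|^2/8}$.*
- *(ii) There is $\eta_0=\eta_0(d)>0$ such that $\max_x\bar w_x\ge1-\eta_0$ implies $F_Y\le e^{s^2/(2\pi)}\sum_{x\in Y}e^{-\|u_x\|^2/4}$.*
- *(iii) $J_1\to(2\pi)^{d/2}$, $J_2\le Cs^{d-1}e^{s^2/\pi}$, and $J_n\le(Cs^{2d})^ne^{s^2g_n}$ for all $n$. For fixed $n$, $J_n=e^{s^2(g_n+o(1))}$.*

*Proof.* (i) We have $A_x\le s^2\|\varepsilon\|^2-\|u_x\|^2/4$. If every $\|u_x\|$ exceeds $4\sqrt d\,s$, this bounds $F_Y$ by the last term.

Otherwise some near point $x_0$ satisfies $-A_{x_0}\le s^2(\|\varepsilon\|^2+12d)$. Then
$$
\sum_{x\notin Y'}e^{A_x-A_{x_0}}\le T_Ye^{\xi},\qquad \xi=s^2\big(2\|\varepsilon\|^2+12d-s^2/8\big).
$$
Therefore $\log(F_Y/F_{Y'})\le\log(1+T_Y)+\mathbb E\xi^+$, and $\mathbb E\xi^+\to0$.

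(ii) Jensen's inequality with the weights $w_x$ gives
$$
\log\sum_xe^{A_x}\le\sum_xw_x\big(s\langle\varepsilon,u_x\rangle-\tfrac14\|u_x\|^2\big)+\log\sum_xe^{-\|u_x\|^2/4}.
$$
Let $\bar w_{x_0}\ge1-\eta_0$. Then $\|\mathbb E[w_{x_0}\varepsilon]\|^2=\|\mathbb E[(1-w_{x_0})\varepsilon]\|^2\le\eta_0$. Optimizing over $u_{x_0}$, the term of $x_0$ in the first sum has expectation at most $s^2\eta_0/(1-\eta_0)$. The other terms contribute at most
$$
s^2\,\mathbb E\big[(1-w_{x_0})\|\varepsilon\|^2\big]\le s^2\big(\eta_0\,\mathbb E\|\varepsilon\|^4\big)^{1/2}.
$$
Choose $\eta_0$ small enough.

(iii) For one point, $F=e^{-\|u\|^2/2}$. The statements for general $n$ follow from (3) and continuity of $H$. For $n=2$, write $u_{1,2}=m\pm te$ and apply (4) to $u/s$. Integrating over $t$, $m_\perp$ and $e$, and using $s\psi(y/s)\le s+|y|$, gives
$$
J_2\le Ce^{s^2/\pi}\int_{|y|\le s^2}(s+|y|)^{d-1}e^{-c\min(y^2,s^2)}dy\le Cs^{d-1}e^{s^2/\pi}. \qquad∎
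$$

**Lemma 4.** *Let $s\to\infty$ and $a\to0$, and put $W_n=a^nJ_n/n!$. Then*
$$
\mathbb E\int F_{X'}\mathbf 1\{n_X=n\}\,dz\le\|p\|_\infty^{n-1}W_n,\qquad \mathbb E\int(F_X-F_{X'})\,dz=o\Big(a+\mathbb E\int F_{X'}\,dz\Big).
$$

*Proof.* For the first bound, sum over the $\binom Nn$ possible near sets and change variables to $u_1,\dots,u_n$. Integrate one factor $p(z+\delta u_i)$ over $z$ and bound the others by $\|p\|_\infty$.

For the second, if $x_i$ is not near $z$, then $F_{X'}=F_{(X\setminus x_i)'}$. The latter is independent of $x_i$ and never exceeds $F_{X'}$. Summing over $i$ gives $\mathbb E[T_XF_{X'}]\le\mathbb ET_X\,\mathbb EF_{X'}\le Ca\,\mathbb EF_{X'}$. Now apply Lemma 3(i), whose last term integrates to $Cae^{-ds^2}$. ∎

## C Proofs

### C.1 Proof of Proposition 2

Steps 1–3 also treat $a_*=\infty$, with no condition on $s$, for use in Appendix C.3. Let $z$ be a continuity point of $p$ with $p(z)>0$.

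**Step 1: A second-moment bound.** We claim that, for large $N$,
$$
\mathbb E\big[\log^2\hat p^\delta(z+\sigma\varepsilon)\big]\le C. \tag{5}
$$
For the positive part, use $(\log^+x)^2\le x$ and $\mathbb E\hat p^\delta\le\|p\|_\infty$.

The function $(\log^-x)^2$ is convex, and $\hat p^\delta$ is the average of the mixtures built from all subsamples of a given size. For the negative part, we may therefore replace $N$ by $N'=\min(N,\lceil\delta^{-d}\rceil)$, for which $c\le N'\delta^d\le2$. Then $\log^-\hat p^\delta(y)\le C+r(y)^2/(2\delta^2)$, where $r(y)\le C+\|y\|$ is the distance to the subsample.

Choose $r_0$ with $p\ge c$ on the ball $B(z,2r_0)$. For $\|y-z\|\le r_0$ and $t\delta\le r_0$, we have $\mathbb P(r(y)>t\delta)\le e^{-ct^d}$. Hence $\mathbb E(r(y)/\delta)^4\le C$ for such $y$. The event $\|\sigma\varepsilon\|>r_0$ contributes at most $C\delta^{-4}e^{-c/\sigma^2}$, which tends to zero by (A).

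**Step 2: Local limits.** By (5), $-V(z)$ is within $Cn^{-1/2}$ in $L^2$ of
$$
\frac1n\sum_{j\le n}\log\hat p^\delta(z+\sigma\varepsilon_j),
$$
where the $\varepsilon_j$ are independent copies of $\varepsilon$.

If $a_*=\infty$, then $\hat p^\delta(y)$ has variance at most $C/a$, so each summand tends to $\log p(z)$ in probability. Thus $e^{-V(z)}\to p(z)$ in probability.

If $a_*<\infty$, use the identity, for $t_j\ge0$,
$$
\mathbb Ee^{-\sum_jt_j\hat p^\delta(y_j)}=\Big[1-\frac aN\int\big(1-e^{-a^{-1}\sum_jt_j\varphi(y_j/\delta-u)}\big)p(\delta u)\,du\Big]^N.
$$
It converges to a Poisson Laplace functional. Groups of points $y_j$ whose separation divided by $\delta$ diverges contribute additively to the limiting integral, and so become independent.

For $s_*<\infty$, the values $\hat p^\delta(z+\sigma\varepsilon_j)$ therefore converge jointly in law to $a_*^{-1}S_{a_*p(z)}(s_*\varepsilon_j)$. For $s_*=\infty$, they converge to independent copies of $a_*^{-1}S_{a_*p(z)}(0)$. The limits at two distinct points $z,z'$ are independent, and their logarithms are in $L^2$ by (5) and Fatou's lemma.

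Let $N\to\infty$ and then $n\to\infty$. The pair $(e^{-V(z)},e^{-V(z')})$ converges in law to a pair of independent variables. The first has mean $\Psi_{s_*}(a_*p(z))/a_*>0$, and similarly for the second.

**Step 3: Integration.** If $a_*=\infty$, dominated convergence gives $\mathbb E\int(p-e^{-V})^+\to0$. Since $\int e^{-V}\le1$,
$$
\|q_N-p\|_{L^1}\to0\quad\text{in probability}. \tag{6}
$$

Now let $a_*<\infty$. The upper bound in (F3) has three consequences:

- $\sup_z\mathbb Ee^{-2V(z)}\le C$;
- $\mathbb Ee^{-V(z)}\to0$ at continuity points where $p(z)=0$;
- the integral of $e^{-V}$ outside a fixed bounded neighborhood $B$ of the support tends to zero.

For bounded $f$ and fixed $K$, Step 2 and dominated convergence show that $\int_Bf\min(e^{-V},K)$ has convergent mean and vanishing variance. The truncation error is at most $C/K$ in expectation. Hence
$$
\int fe^{-V}\to\frac1{a_*}\int f\,\Psi_{s_*}(a_*p)\quad\text{in probability}. \tag{7}
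$$
Normalization and Lemma 1 give both limits.

**Step 4: Strict monotonicity.** For $t'<t$, obtain $\Pi_{t'}$ by independent thinning of $\Pi_t$. Then $R(y)=S_{t'}(y)/S_t(y)$ has conditional mean $t'/t$ given $\Pi_t$.

Gaussian convolution is injective on tempered measures, and almost surely $\Pi_{t'}$ is not a scalar multiple of $\Pi_t$. So the continuous function $R$ is nonconstant. For $0<s<\infty$, strict Jensen gives
$$
\Psi_s(t')=\mathbb E\big[e^{\mathbb E_\varepsilon\log S_t(s\varepsilon)}e^{\mathbb E_\varepsilon\log R(s\varepsilon)}\big]<\mathbb E\big[e^{\mathbb E_\varepsilon\log S_t(s\varepsilon)}\,\mathbb E_\varepsilon R(s\varepsilon)\big]=\frac{t'}t\Psi_s(t).
$$
All terms are finite because $\Psi_s(t)\le t$. For $s=\infty$, the variable $R(0)$ is nonconstant, so $\mathbb E\log R(0)<\log(t'/t)$, with the same conclusion.

**Step 5: Random bandwidths.** For $d\ge2$ and compactly supported $p$, [10, Theorem 2.3] gives
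$$
N^{1/d}\mathrm{NN}\to\omega_d^{-1/d}\,\Gamma(1+1/d)\int p^{1-1/d}\quad\text{in }L^1.
$$
Fix a small $\eta>0$. By (F2), with probability tending to one, $F_X$ lies between the two functions with deterministic parameters
$$
\delta_\pm=(1\pm\eta)(a_*/N)^{1/d},\qquad s_\pm=(1\pm\eta)^2s_* .
$$
Both satisfy (7). The right side of (7) is continuous in $(a_*,s_*)\in(0,\infty)^2$, by a diagonal argument, because (7) holds along every convergent sequence of parameters. Using (1), taking $f\ge0$ and letting $\eta\downarrow0$ proves (7) for the random bandwidths. Lemma 1 completes the proof. ∎

### C.2 Proof of Proposition 3

Put $L=\log(1/\nu)$. Then $s\to\infty$ and $a=\nu^{1+o(1)}$. By (A), eventually $L\le\log N$, so $s\sigma\to0$.

**Step 1: The dominant cluster size.** By Lemma 3(iii), for fixed $n$,
$$
W_n=\exp\{-L(n+\tau Q_n-\tau d+o(1))\}.
$$
For a large fixed $n_0$, we also have
$$
\sum_{n>n_0}\|p\|_\infty^{n-1}W_n\le e^{ds^2/2}\sum_{n>n_0}(Cas^{2d})^n=o(W_k).
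$$
Hence $\sum_{n\ne k}\|p\|_\infty^{n-1}W_n=o(W_k)$. Moreover $a=O(W_k)$, since $W_1\asymp a$.

Define $U(z)=\sum_{I\subset X',\,|I|=k}F_I(z)$, which equals $F_{X'}$ when $n_X=k$. A union bound over one additional near point gives $\mathbb E\int U\mathbf 1\{n_X>k\}\le Cas^{2d}W_k=o(W_k)$. With Lemma 4, this yields
$$
\mathbb E\int\big|F_X-U\mathbf 1\{n_X=k\}\big|+\mathbb E\int|F_X-U|=o(W_k). \tag{8}
$$

**Step 2: A law of large numbers.** Since $s\sigma\to0$, at every continuity point of $p$,
$$
\frac{\mathbb EU(z)}{W_k}=\frac{1+o(1)}{J_k}\int_{\|u_i\|\le s^2}F(u)\prod_{i=1}^kp(z+\delta u_i)\,du\longrightarrow p(z)^k .
$$
The ratio is bounded and vanishes outside a fixed compact set.

For bounded $f$, the integral $\int fU$ is a sum over $k$-subsets of the sample. Each summand is at most $\delta^de^{s^2g_k}\nu^{-o(1)}$ in absolute value, and vanishes unless the subset has diameter at most $2s\sigma$. Disjoint subsets give independent summands. Counting pairs of subsets that share $j\ge1$ points gives
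$$
\operatorname{Var}\int fU\le\delta^{2d}e^{2s^2g_k}\nu^{-o(1)}\,N\sum_{j=1}^k(C\nu s^d)^{2k-j-1}.
$$
Now $\delta^d=\nu^{1+o(1)}/N$ and $W_k=\nu^{k+o(1)}e^{s^2g_k}$. The variance divided by $W_k^2$ is therefore at most $(N\nu^{k-1+o(1)})^{-1}$, which tends to zero. By (8), $W_k^{-1}\int fF_X\to\int fp^k$ in probability. This proves the limit of $q_N$, and Lemma 1 gives that of $\rho_N$.

**Step 3: Shape of a sample.** By (8), the set $\{n_X\ne k\}$ has vanishing $q_N$-mass. By (3), for fixed $\eta'>0$, configurations with $H(u/s)\le g_k-\eta'$ contribute at most $W_ke^{-s^2(\eta'-o(1))}$ to $\mathbb E\int U$. This proves the description of $Z$ under $q_N$, and Lemma 1 transfers it to $\rho_N$. For $k=2$, inequality (4) forces $m\to0$ and $t\to\sqrt{2/\pi}$, which is the midpoint description in Section 3.3.

**Step 4: The phases.** Minimizing $n+\tau Q_n$ is the same as minimizing $n-2\tau g_n$. By Lemma 2, the minimizer is $1$ when $\tau<\pi/2$. It is $2$ when $\tau>\pi/2$ and $2\tau(1/\pi-c)\le1$. Finally, $Q_n>0$ and $Q_n\to0$, so the minimizer diverges with $\tau$. ∎

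### C.3 Proof of Proposition 1

By Lemma 1, statement (b) for $q_N$ implies (b) for $\rho_N$, and (a) for $q_N$ implies (a) for $\rho_N$. For either target, (b) implies (a), since $\hat p^\delta\Rightarrow p$. Step 1 shows that (c) implies (b) for $q_N$. Steps 2–7 show that, if (c) fails, $\rho_N$ is inconsistent for each density with the two stated plateaus. By Lemma 1, so is $q_N$.

**Step 1: Sufficiency.** Passing to subsequences, we may assume that $s\to0$, $a\to\infty$ or $b\to0$.

If $s\to0$, then (F3) gives $q_N\ge e^{-ds^2/2}\hat p^\delta$, which suffices. If $a\to\infty$, apply (6) with the given $\sigma$ and with $\sigma=0$.

Suppose that $b\to0$, so that $a\to0$. We have $F_X\ge\sum_xe^{-\|u_x\|^2/2}$. The right side is proportional to $\hat p^\delta$ and integrates to $(2\pi)^{d/2}a$. It therefore suffices to prove
$$
\mathbb E\int F_X\le(1+o(1))(2\pi)^{d/2}a. \tag{9}
$$
By (F2), we may increase $s$ so that $s\to\infty$ while still $b\to0$. Lemmas 2 and 3(iii), together with $ae^{s^2/\pi}\le1$, give
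$$
W_1\le(2\pi)^{d/2}a,\qquad W_2\le Cab,\qquad \sum_{n\ge3}\|p\|_\infty^{n-1}W_n\le a\sum_{n\ge3}\big(Cs^{4d}e^{-cs^2}\big)^{n-1}=o(a).
$$
Lemma 4 now proves (9).

**Step 2: Reduction to the sparse regime.** Suppose that (c) fails. Let $p=h$ on a cube $K_0$ and $p=2h$ on a disjoint translate $K_1$, shrinking the cubes if necessary. Assume, for a contradiction, that $\rho_N\Rightarrow p$. Along a subsequence,
$$
a\to a_*<\infty,\qquad s\to s_*\in(0,\infty],\qquad b\ge c.
$$
If $a_*>0$, Proposition 2 forces $\log(\Psi_{s_*}(a_*p)/p)$ to be a quadratic polynomial almost everywhere on $\{p>0\}$. It is constant on $K_0$, hence constant. Its values on $K_0$ and $K_1$ differ by strict monotonicity, which is a contradiction.

We may thus assume $a\to0$. Since $b\ge c$, this forces $s\to\infty$.

**Step 3: Localization.** Let $K$ be a fixed cube inside a plateau, and let $B$ be the concentric cube of half its side. We claim that
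$$
\sup_{z\in B}\big|\log F_X(z)-\log F_{X\cap K}(z)\big|\to0\quad\text{in probability}. \tag{10}
$$
Put $r=\operatorname{dist}(B,K^c)$. With probability tending to one, every $z\in B$ has a training point within $r/4$.

Consider the kernel sum at $z+\sigma\varepsilon$ over points outside $K$, divided by the sum over points inside $K$. This ratio is at most $Ne^{-c/\delta^2}$ when $\|\sigma\varepsilon\|\le r/4$. It is always at most $Ne^{(r+\|\sigma\varepsilon\|)^2/(2\delta^2)}$. The difference in (10) is therefore bounded by
$$
Ne^{-c/\delta^2}+C(\log N+\delta^{-2})e^{-c/\sigma^2},
$$
which tends to zero by (A) and $\delta\le N^{-1/d}$.

**Step 4: The tilt vanishes.** Write $\rho_N=F_Xe^{\Theta}$, where $\Theta$ is a random quadratic polynomial, and let $\Omega$ be its oscillation on $K_0$. By equivalence of norms on quadratics modulo constants, we can tile $K_0$ with a fixed number $n$ of congruent cubes such that $\Theta$ oscillates by at most $\Omega/4$ on the union of any two adjacent tiles.

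For tile $j$, let $\ell_j$ be the logarithm of the integral of $F_{X\cap\text{tile }j}$ over its concentric half-cube. The $\ell_j$ are exchangeable, since $p$ is constant on $K_0$. By consistency, (10) and the mean value theorem,
$$
\ell_j=\text{const}-\Theta(z_j)+o_P(1)
$$
for some $z_j$ in tile $j$, with the same constant for all $j$.

Put $\Delta=\max_j\ell_j-\min_j\ell_j$. Then $\Delta\ge\Omega/2-o_P(1)$. If tiles $1$ and $2$ are adjacent, then
$$
|\ell_1-\ell_2|\le\Omega/4+o_P(1)\le\Delta/2+o_P(1).
$$
Exchangeability gives, for every $\eta>0$,
$$
\mathbb P(\Delta>\eta)\le n^2\,\mathbb P\big(|\ell_1-\ell_2|=\Delta>\eta\big)\to0 .
$$
Hence $\Omega\to0$, and the oscillation of $\Theta$ on every bounded set tends to zero in probability.

**Step 5: Near-additivity.** Let $B_1$ be the concentric half-cube of $K_1$. Split $Y=X\cap K_1$ into $Y_1$ and $Y_2$ by independent fair coins. Let $Y_0$ be $X\cap K_0$ translated to $K_1$. The triple $(Y_0,Y_1,Y_2)$ is exchangeable. Define
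$$
M=\int_{B_1}F_Y,\qquad M_j=\int_{B_1}F_{Y_j}.
$$
These integrals are positive outside an event of vanishing probability, which we ignore.

Consistency and Steps 3–4 give $M/M_0\to2$ in probability, while (F1) gives $M_1+M_2\le M$. Thus $M_0/(M_0+M_1+M_2)\ge1/3-o_P(1)$. By exchangeability, the same holds with $M_1$ or $M_2$ in the numerator. The three ratios sum to one, so each tends to $1/3$. Therefore
$$
(M_1+M_2)/M\to1\quad\text{in probability}. \tag{11}
$$

**Step 6: One training point dominates.** Let $\mathbb P^*$ be the joint law of the sample, the coins, and a point $z$ drawn from $F_Y\mathbf 1_{B_1}/M$. Define $\mathbb P^*_j$ in the same way from $F_{Y_j}\mathbf 1_{B_1}/M_j$. Let $w$ be the total softmax weight of $Y_1$ in $Y$, and put
$$
\alpha_j=F_{Y_j}/F_Y,\qquad \kappa=\mathbb E_\varepsilon[w(1-w)].
$$

We first show that $\mathbb E^*_1\kappa\to0$. Put $y=z+\sigma\varepsilon$ and $\Sigma_j=\sum_{x\in Y_j}e^{-\|y-x\|^2/(2\delta^2)}$, so that
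$$
w(1-w)\le e^{-|\log\Sigma_1-\log\Sigma_2|}.
$$
Under $\mathbb P^*_1$, condition on $Y_1$, $y$ and $|Y_2|$. The points of $Y_2$ are then independent and uniform in $K_1$. With probability tending to one, $y$ lies in a fixed compact subset of the interior of $K_1$, and $|Y_2|/N=h|K_1|+o(1)$.

Let $\zeta_1\le\zeta_2\le\cdots$ be the distances from $y$ to $Y_2$, multiplied by $N^{1/d}$. Uniformly over these conditionings, $\mathbb P(\zeta_1>t)\to e^{-h\omega_dt^d}$, and $\sum_ie^{-\zeta_i^2/2}$ has bounded mean. For $a\le1$,
$$
0\le a^{2/d}\log\Sigma_2+\tfrac12\zeta_1^2\le a^{2/d}\Big(\tfrac12\zeta_1^2+\log\sum_ie^{-\zeta_i^2/2}\Big)=o_P(1).
$$
So $a^{2/d}\log\Sigma_2$ has an atomless limit law. Since $a\to0$, the probability that $\log\Sigma_2$ lies in an interval of fixed length tends to zero, uniformly in the position of the interval. Hence $\mathbb E^*_1\kappa\to0$, and by symmetry $\mathbb E^*_2\kappa\to0$.

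Since $M_j\le M$, we have $\mathbb E^*[\alpha_j\kappa]\le\mathbb E^*_j\kappa\to0$. By (F1) and (11), $\alpha_1+\alpha_2\to1$ in $\mathbb P^*$-probability, so $\kappa\to0$ as well. Jensen's inequality gives $\alpha_1\alpha_2\le\kappa$, and therefore $\max(\alpha_1,\alpha_2)\to1$. With $\bar w=\mathbb E_\varepsilon w$, (F1) then gives $\bar w(1-\bar w)\to0$.

Under $\mathbb P^*$, the coins are still independent and fair given $(Y,z)$. Averaging over them,
$$
\mathbb E^*[\bar w(1-\bar w)]=\tfrac14\,\mathbb E^*\Big[1-\sum_{x\in Y}\bar w_x^2\Big].
$$
It follows that $\max_x\bar w_x\ge\sum_x\bar w_x^2\to1$ in $\mathbb P^*$-probability. With $D=\{z\in B_1:\max_x\bar w_x\ge1-\eta_0\}$, this says
$$
\int_{B_1\setminus D}F_Y=o_P(M). \tag{12}
$$

**Step 7: Pairs carry too much mass.** Put $\mu=a^2s^{d-1}$ and $G=e^{s^2/\pi}\min(1,\mu)$. Since $b\ge c$, we have $G\ge ca$.

Lemma 3(i) and independence of the training points give
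$$
\mathbb E\int_{B_1}F_Y\mathbf 1\{n_Y\le1\}\le Ca .
$$
Next apply Lemma 3(ii). If $n_Y\ge2$, then for each summand $x$ some other training point is near $z$. This has probability at most $C\min(1,as^{2d})$, independently of $x$. Hence
$$
\mathbb E\int_DF_Y\mathbf 1\{n_Y\ge2\}\le Ce^{s^2/(2\pi)}a\min(1,as^{2d})=o(G).
$$
These two bounds and (12) imply first that $M=O_P(G)$, and then that
$$
\int_{B_1}F_Y\mathbf 1\{n_Y\ge2\}=o_P(G). \tag{13}
$$

We now contradict (13). Let $R(z)$ count the pairs in $Y$ whose midpoint is within $\delta$ of $z$ and whose half-distance is within $\delta$ of $\sqrt{2/\pi}\,\sigma$. If $R(z)\ge1$, then $n_Y(z)\ge2$. Moreover (3), the equality in (4), and $\psi\ge\sqrt{2/\pi}$ give $F_Y(z)\ge e^{s^2/\pi-1}$.

Counting identical, overlapping and disjoint pairs shows that, uniformly on $B_1$,
$$
\mathbb ER(z)\asymp\mu,\qquad \mathbb ER(z)^2\le C(\mu+a\mu+\mu^2).
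$$
For overlapping pairs, we used that $z$ and one endpoint determine the other to within $2\delta$.

The integral $\int_{B_1}R$ is a sum over pairs. Each summand is at most $C\delta^d$, and its conditional mean given one endpoint is at most $C\mu/N^2$. Consequently
$$
\operatorname{Var}\int_{B_1}R\le C(\delta^d\mu+\mu^2/N)=o(\mu^2),
$$
because $\mu/\delta^d\ge N^2\delta^d\to\infty$ by (A). By the Chebyshev, Markov and Cauchy–Schwarz inequalities, with probability at least $1/2$ for large $N$,
$$
\big|\{z\in B_1:R(z)\ge1\}\big|\ge\frac{(\int_{B_1}R)^2}{\int_{B_1}R^2}\ge c\min(1,\mu).
$$
On this event, the integral in (13) is at least $cG$. This contradiction completes the proof. ∎
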